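\documentclass[reqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}
\title[Continuum limits of $p$-adic DBNs]{$p$-Adic Statistical Field Theories as Continuum Limits of Deep Belief Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We establish a correspondence between $p$-adic statistical field theories (SFTs) and binary $p$-adic deep belief networks (DBNs). Every scalar SFT with a radial kinetic term and a local potential is a continuum limit of DBNs having one weight per layer and constant biases. Conversely, if the visible and hidden fields of such networks converge to a common field with full support, this field is an SFT of that type. The main step is an extension of the Griffiths--Simon construction from $\phi^4$ to all potentials: the rescaled magnetization of Dyson's hierarchical Ising model, with couplings of both signs and a uniform field, approximates every probability law on the line. We deduce that every fixed point of Dyson's renormalization group with a rapidly decaying density, whatever its number of unstable directions, is the scaling limit of a single infinite binary network. We also show that the continuum limits of convolutional DBNs with constant biases are exactly the translation invariant random fields.
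\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The relation between neural networks and Euclidean quantum field theories has received much attention in recent years, see, e.g., \cite{HMS}, \cite{FHM}, and the references therein. A non-Archimedean version of it was proposed by Z\'u\~niga-Galindo in \cite{Z1}, see also \cite{ZHZ}, \cite{Z2}. In this proposal, a hierarchical network is the discretization of a statistical field theory (SFT) on the ring $\Z_p$ of $p$-adic integers, and the theory should be recovered when the number of layers tends to infinity. The purpose of this article is to find out which theories are obtained in this way.

The group $G_l=\Z_p/p^l\Z_p$ is the set of leaves of a rooted tree of depth $l$, whose levels are called layers. A $p$-adic deep belief network (DBN) with constant biases is the Boltzmann distribution of an energy functional
\begin{equation}\label{energy}
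E_l(\bv,\bh)=-\sum_{i,j\in G_l}w_{i-j}v_ih_j-a\sum_{i\in G_l}v_i-b\sum_{j\in G_l}h_j,
\qquad \bv,\bh\in\{0,1\}^{G_l}.
\end{equation}
We call this network \emph{convolutional}. We call it \emph{radial} if $w_{i-j}$ depends only on $|i-j|_p$, cf.\ \cite[Remark 1]{Z1}. A radial network has $2p^l$ neurons and only $l+3$ parameters: one weight per layer and two biases.

Problem 1 in \cite{Z1} asks when the discretizations of a continuous energy functional have a limit. For binary neurons and integrable parameters, the limit always exists and is white noise, see Proposition \ref{trivial}. An interacting limit therefore requires the parameters to be renormalized with the cutoff, as in constructive field theory. This leads to two questions. Can binary neurons and a bilinear energy produce any given interaction, with only one weight per layer? Are the resulting limits local field theories?

We answer the first question affirmatively in Theorems \ref{density} and \ref{correspondence}. Every scalar SFT which is a limit of lattice theories with a radial kinetic term and a local potential is a limit of radial DBNs. The potential and its counterterms are arbitrary. Theorem \ref{correspondence} also answers the second question when the visible and hidden fields converge to a common field with full support: such a limit is always local. In Theorem \ref{convolutional} we classify the limits of convolutional DBNs, which turn out to be all the translation invariant random fields.

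One can also let a network grow by adding layers on top, keeping the old weights. In Theorem \ref{fixed} we show that every fixed point of Dyson's renormalization group with a rapidly decaying density is the scaling limit of one such infinite network. All but finitely many of its weights follow a pure power law. No hypothesis is made on the linearized renormalization group, so multicritical fixed points are covered.

Theorems \ref{correspondence} and \ref{fixed} rest on Theorem \ref{density}, which concerns Dyson's hierarchical Ising model \cite{Dyson}. It says that the laws of the rescaled magnetization are dense in the probability measures on $\R$. Moreover, $d-1$ nonzero couplings and a uniform field suffice to approximate $e^{-P(x)}dx$, for any polynomial $P$ of even degree $d\geq4$ with positive leading coefficient.

The closest earlier result is due to Simon and Griffiths \cite{SG}. Following \cite{Griffiths}, they obtained $e^{-gx^4-bx^2}dx$ from the Curie--Weiss ferromagnet, and thus wrote the $\phi^4$ theory as a limit of Ising models. The Lee--Yang theorem obstructs a ferromagnetic extension: if $P$ is even of degree at least six, then $e^{-P(x)-bx^2}dx$ lacks the Lee--Yang property for some $b$ \cite{Newman}. Ellis and Newman \cite{EN} obtained the laws $e^{-x^{2k}}dx$ by changing the single-spin distribution. We keep two-valued spins, pair interactions, and the full symmetry of the tree, and we allow couplings of both signs.

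Several other universality theorems are known. Restricted Boltzmann machines approximate all distributions on a finite cube \cite{LB}, and this argument is adapted to $p$-adic networks in \cite{Z1}. Certain spin models simulate all others \cite{DC}, \cite{KC}, \cite{RD}. These constructions use site-dependent parameters or larger spin alphabets, neither of which is available in a radial DBN. In \cite{FHM} every Euclidean field theory is given a neural network description, with an architecture supplied by the Borel isomorphism theorem. In our results the architecture is fixed in advance. The continuum measures in \cite{Z2} have real-valued neurons, and their quartic interaction is part of the definition of the network. Here the interaction is generated by the layers.

The idea of the proof is that the number of active neurons in a ball is an integer. By Poisson summation, this produces a periodic potential for the average activity. We choose the weights so that only frequencies which are powers of $p$ survive, with arbitrary positive amplitudes. We then show that such a lacunary cosine sum, plus a quadratic polynomial, can have a global minimum of arbitrarily high order. Magnifying this minimum gives all polynomial potentials.

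The article is organized as follows. Section \ref{S2} fixes the notation. In Section \ref{S3} we define the networks and the field theories. Section \ref{S4} contains the approximation theorem. In Section \ref{S5} we classify the continuum limits, and in Section \ref{S6} we treat fixed points. The last two sections contain a discussion, open problems, and the conclusions.

\section{\label{S2}Preliminaries on $p$-adic analysis}

For the general theory the reader may consult \cite{VVZ}.

\subsection{Blocks and hierarchical forms}

Fix a prime $p$. For $0\leq s\leq l$, a \emph{block of height $s$} in $G_l$ is a residue class modulo $p^{l-s}$. It has $p^s$ elements, and with its sub-blocks it is a copy of $G_s$. For $x\in\R^{G_l}$ and a block $B$, we write $x_B=\sum_{i\in B}x_i$. The \emph{hierarchical form} with \emph{weights} $c_0,\dots,c_l\in\R$ is
\begin{equation}\label{form}
W(x,y)=\sum_{s=0}^{l}c_s\sum_{B\text{ of height }s}x_By_B.
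\end{equation}
These are exactly the forms $\sum W_{ij}x_iy_j$ in which $W_{ij}$ depends only on $|i-j|_p$. All rows of such a matrix have the same sum. Hence subtracting a constant $m$ from all the $x_i$ and $y_i$ changes $W(x,y)$ by a multiple of $\sum(x_i+y_i)$ and a constant.

\subsection{Test functions and distributions}

Let $\mathcal D^k\simeq\R^{G_k}$ be the space of real functions on $\Z_p$ which are constant on the balls $i+p^k\Z_p$. The space of test functions is $\mathcal D=\bigcup_k\mathcal D^k$. Its dual $\mathcal D'$ carries the weak topology. For $\phi\in\mathcal D'$, let $\pi_k\phi\in\mathcal D^k$ be the vector of averages of $\phi$ over these balls. Then $\mathcal D'$ is the projective limit of the $\mathcal D^k$, and it is a Polish space. Probability measures $\PP_n$ on $\mathcal D'$ converge weakly to $\PP$ if and only if $\pi_k\PP_n\to\pi_k\PP$ weakly for every $k$. We regard vectors in $\R^{G_k}$ as elements of $\mathcal D^k\subset\mathcal D'$.

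\section{\label{S3}$p$-Adic networks and local statistical field theories}

\subsection{The limit without renormalization}

The continuous DBNs of \cite{Z1} have energy functionals
\[
E(\bv,\bh)=-\iint_{\Z_p\times\Z_p}w(x,y)\bv(x)\bh(y)\,dx\,dy-\int_{\Z_p}a(x)\bv(x)\,dx-\int_{\Z_p}b(x)\bh(x)\,dx.
\]
Let $\boldsymbol P_l$ be the Boltzmann distribution of the restriction of $E$ to pairs of $\{0,1\}$-valued functions in $\mathcal D^l$.

\begin{proposition}\label{trivial}
If $w,a,b$ are integrable, the total variation distance between $\boldsymbol P_l$ and the uniform distribution tends to zero. In particular, $2p^{l/2}(\bv-\frac12)$ and $2p^{l/2}(\bh-\frac12)$ converge in law to independent white noises.
\end{proposition}

\begin{proof}
On binary functions, $|E|\leq\|w\|_1+\|a\|_1+\|b\|_1$. If $w,a,b$ are test functions, then $E$ is a continuous function of $(\pi_k\bv,\pi_k\bh)$ for some $k$. By the law of large numbers, $E\to E(\frac12,\frac12)$ in probability under the uniform distribution. The bound extends this to integrable $w,a,b$ by density. By bounded convergence, the density of $\boldsymbol P_l$ tends to $1$ in $L^1$. The last assertion is the central limit theorem.
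\end{proof}

From now on we consider sequences of networks \eqref{energy} whose depths tend to infinity and whose parameters may depend on the depth. We observe the \emph{renormalized fields} $\lambda(\bv-m)$ and $\lambda(\bh-m)$, where the constants $\lambda>0$ and $m\in\R$ may also depend on the depth.

\subsection{Local theories}

\begin{definition}
A \emph{lattice theory of level $k$} is a probability measure on $\mathcal D^k$ of the form
\begin{equation}\label{lattice}
Z^{-1}e^{W(\varphi,\varphi)}\prod_{i\in G_k}\rho(d\varphi_i),
\end{equation}
where $W$ is a hierarchical form and $\rho$ is a positive Radon measure on $\R$. A \emph{local SFT} is a probability measure on $\mathcal D'$ which is a weak limit of lattice theories whose levels tend to infinity.
\end{definition}

For example, the restriction to $\mathcal D^k$ of the action
\[
\iint_{\Z_p\times\Z_p}J(|x-y|_p)\big(\varphi(x)-\varphi(y)\big)^2dx\,dy+\int_{\Z_p}V_k(\varphi(x))\,dx
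\]
gives a lattice theory whenever its partition function is finite. Power kernels $J$ give the Vladimirov operators, and $V_k$ may contain any counterterms. Thus every $P(\phi)$ theory on $\Z_p$ obtained by removing this cutoff is a local SFT, and the same holds for non-polynomial interactions.

\subsection{Dyson models}

The \emph{Dyson model} of depth $l$ with hierarchical form $W$ and bias $a$ is the probability distribution on $\{0,1\}^{G_l}$ proportional to $\exp\big(W(\bv,\bv)+a\sum v_i\big)$.

\begin{lemma}\label{lock}
The energy functional
\[
K\sum_i(v_i-h_i)^2-W(\bv,\bh)-\frac a2\sum_i(v_i+h_i)
\]
defines a radial DBN with equal biases. As $K\to\infty$, its Boltzmann distribution converges to the law of $(\bv,\bv)$ under the Dyson model, locally uniformly in $(W,a)$.
\end{lemma}

\begin{proof}
For binary variables, $(v_i-h_i)^2=v_i+h_i-2v_ih_i$. The sum of these terms vanishes if $\bv=\bh$, and it is at least $1$ otherwise.
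\end{proof}

\section{\label{S4}One weight per layer generates every potential}

In this section $T$ is a compact metric space. Distances between probability measures are taken in the bounded Lipschitz metric. We work with families indexed by $T$ because Section \ref{S6} needs continuous dependence on parameters.

\begin{definition}
A continuous family $(\rho_t)_{t\in T}$ of probability measures on $\R$ is \emph{attainable} if the following holds for every $\epsilon>0$. There are a depth $l$ and continuous real functions $c_0,\dots,c_l,a,m,\lambda$ on $T$, with $\lambda>0$, such that for every $t$ the law of
\[
\lambda\sum_{i\in G_l}(v_i-m)
\]
under the corresponding Dyson model is within $\epsilon$ of $\rho_t$. The family is \emph{attainable with $r$ weights} if at most $r$ of the $c_s$ need be different from the zero function.
\end{definition}

Both properties are preserved by limits which are uniform in $t$, and by increasing affine changes of variable.

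\subsection{Integer-valued neurons}

\begin{lemma}\label{integer}
Let $W_t$ be a negative definite hierarchical form on $\R^{G_l}$ and let $a_t\in\R$, both continuous in $t$. Give $\bn\in\Z^{G_l}$ the law proportional to $\exp\big(W_t(\bn,\bn)+a_t\sum n_i\big)$. Then the family of laws of $\sum n_i$ is attainable, with as many weights as the family $W_t$ uses.
\end{lemma}

\begin{proof}
Let $N$ be a power of $p$. Replace each site $i$ by a block of $N$ binary neurons, and let $n_i$ be the number of active neurons in it minus $\lfloor N/2\rfloor$. The given exponential is then the Boltzmann factor of a Dyson model with the same weights, moved up by $\log_pN$ layers. Under this model the law of $\bn$ carries the extra factor
\[
\prod_i\binom{N}{\lfloor N/2\rfloor+n_i}\Big/\binom{N}{\lfloor N/2\rfloor}.
\]
This factor lies in $[0,1]$ and tends to $1$ as $N\to\infty$. Since the $W_t$ are uniformly negative definite, dominated convergence applies uniformly in $t$.
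\end{proof}

\subsection{The key construction}

We use the duality between integer-valued Gaussian fields and Coulomb gases, see, e.g., \cite{CW}. The point is to find a hierarchical energy whose cheapest charged configurations have exactly the total charges that we prescribe.

Let $1=L_0<L_1<\dots<L_r=L=p^l$ be powers of $p$. For $Q\in\R^{G_l}$, let $k=k(Q)$ be the sum of its entries, and set
\[
D_0(Q)=\Big(\frac kL\Big)^2,\qquad
D_j(Q)=\frac1{L_j}\sum_{B}\Big(Q_B-\frac k{L_j}\Big)^2\quad(1\leq j\leq r),
\]
where $B$ runs over the residue classes modulo $L_j$. Let $\psi(u)=\{u\}(1-\{u\})$, where $\{u\}$ is the fractional part of the real number $u$. Put $\psi_0(k)=(k/L)^2$ and $\psi_j(k)=\psi(k/L_j)$ for $j\geq1$.

\begin{lemma}\label{charges}
The matrix $[\psi_j(L_i)]_{0\leq i,j\leq r}$ is invertible. There are $\tau_0,\dots,\tau_r>0$ such that the positive definite form $A=\sum_j\tau_jD_j$ has the following properties.

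\noindent(i) If $Q\in\Z^{G_l}$ and $k(Q)\neq0$, then $A(Q)\geq1$.

\noindent(ii) If equality holds, then $|k(Q)|=L_i$ for some $i$, and $D_j(Q)=\psi_j(L_i)$ for all $j$.

\noindent(iii) For each $i$, the number $N_i$ of integer vectors with $k(Q)=L_i$ and $A(Q)=1$ is finite and positive.
\end{lemma}

\begin{proof}
The entry $\psi_j(L_i)$ vanishes for $1\leq j\leq i$ and is positive otherwise. So the matrix is triangular after reordering, and invertible. Define the $\tau_j$ by
\begin{equation}\label{tau}
\sum_j\tau_j\psi_j(L_i)=1,\qquad 0\leq i\leq r.
\end{equation}
Taking $i=r$ gives $\tau_0=1$. Subtracting consecutive equations gives
\[
\tau_{i+1}\psi_{i+1}(L_i)=\sum_{j=0\text{ or }j>i+1}\tau_j\big(\psi_j(L_{i+1})-\psi_j(L_i)\big).
\]
The differences are positive because $\psi$ increases on $[0,\frac12]$. By descending induction, all the $\tau_j$ are positive. If all the $D_j(Q)$ vanish, then $Q$ is constant with sum zero. Hence $A$ is positive definite.

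An integer-valued random variable with mean $u$ has variance at least $\psi(u)$, with equality if it takes at most two consecutive values. Therefore $D_j(Q)\geq\psi_j(k)$ for integer $Q$. By symmetry, assume $k\geq1$. Let $L_i$ be the largest of $L_0,\dots,L_r$ dividing $k$. For $j>i$, the number $k/L_j$ is a multiple of $L_i/L_j$ and is not an integer, so $\psi_j(k)\geq\psi_j(L_i)$. Also $\psi_0(k)\geq\psi_0(L_i)$, with equality only for $k=L_i$. Together with \eqref{tau}, this proves (i) and (ii).

The indicator function of $\{0,\dots,L_i-1\}$ gives equality throughout. Finiteness of $N_i$ follows from positive definiteness.
\end{proof}

For a finite set $\Lambda\subset\{1,p,p^2,\dots\}$, let $\mathcal F_\Lambda$ be the vector space of functions
\[
U(x)=q(x)-\sum_{\omega\in\Lambda}z_\omega\cos(\omega x),\qquad x\in\R,
\]
where $q$ is a polynomial of degree at most two. Let $\mathcal F^+_\Lambda$ be the open cone on which all the $z_\omega$ and the coefficient of $x^2$ are positive.

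\begin{lemma}\label{cosines}
Let $\Lambda\neq\emptyset$, and let $U_t\in\mathcal F_\Lambda^+$ be continuous in $t$. Then the family $Z_t^{-1}e^{-U_t(x)}dx$ is attainable with $\#\Lambda+1$ weights.
\end{lemma}

\begin{proof}
We omit $t$ from the notation; all limits below are uniform in $t$. After rescaling $x$, we have $U(x)=q(x)-\sum_{i=0}^rz_i\cos(2\pi L_ix)$, with $L_i$ as above and $r+1=\#\Lambda$. By Lemma \ref{charges} there are $u_0,\dots,u_r$, continuous in $t$, such that
\[
2N_i\exp\Big(-\sum_ju_j\psi_j(L_i)\Big)=z_i,\qquad0\leq i\leq r.
\]
Let $M$ be a large power of $p$. Define a positive definite symmetric matrix $C$ by
\[
2\pi^2\langle Q,CQ\rangle=A(Q)\log M+\sum_ju_jD_j(Q).
\]
This matrix is a linear combination of the $r+1$ projections which average over residue classes modulo $L_0,\dots,L_r$. These projections span an algebra containing the identity. Hence $C^{-1}$ defines a hierarchical form with $r+1$ weights. Moreover $C\one=\sigma\one$, where $\one=(1,\dots,1)$ and $\sigma=O(\log M)$.

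By Poisson summation, $\sum_{\bn\in\Z^{G_l}}\exp\big(-\frac12\langle\bn-x\one,C^{-1}(\bn-x\one)\rangle\big)$ is a constant multiple of
\[
\Theta(x)=\sum_{Q\in\Z^{G_l}}M^{-A(Q)}e^{-\sum_ju_jD_j(Q)}\cos\big(2\pi k(Q)x\big).
\]
The terms with $k(Q)=0$ add up to a constant $\Theta_0$, which tends to $1$ as $M\to\infty$. For the other terms, $M^{1-A(Q)}$ is non-increasing in $M$, and tends to zero unless $A(Q)=1$. By Lemma \ref{charges} and dominated convergence,
\[
M\big(\Theta(x)-\Theta_0\big)\to\sum_iz_i\cos(2\pi L_ix)
\]
uniformly in $x$. Consequently
\begin{equation}\label{theta}
\big(\Theta(x)/\Theta_0\big)^M\to\exp\Big(\sum_iz_i\cos(2\pi L_ix)\Big)\quad\text{uniformly in }x.
\end{equation}

Now give $(x,\bn^1,\dots,\bn^M)\in\R\times(\Z^{G_l})^M$ the law with density proportional to
\begin{equation}\label{joint}
\exp\Big(-q(x)-\frac12\sum_{b=1}^M\big\langle\bn^b-x\one,C^{-1}(\bn^b-x\one)\big\rangle\Big).
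\end{equation}
The density of $x$ is proportional to $e^{-q}\Theta^M$. By \eqref{theta}, it converges in $L^1$ to $Z^{-1}e^{-U}$.

Let $\Sigma$ be the sum of all the $ML$ integer variables, and put $\bar n=\Sigma/(ML)$. Completing the square gives
\[
\mathbb E\big[e^{\pm(\bar n-x)}\,\big|\,x\big]=e^{\sigma/(2ML)}\left(\frac{\Theta\big(x\pm\sigma/(ML)\big)}{\Theta(x)}\right)^M.
\]
This tends to $1$ uniformly in $x$, because $\sigma/M\to0$ and the limit in \eqref{theta} is positive, continuous and periodic. Thus $\mathbb E\cosh(\bar n-x)\to1$, and $\bar n-x\to0$ in $L^2$. The law of $\bar n$ therefore converges to $Z^{-1}e^{-U}dx$.

Finally, integrate \eqref{joint} over $x$. Since $C^{-1}\one=\sigma^{-1}\one$, the result is proportional to
\[
\exp\Big(-\frac12\sum_b\langle\bn^b,C^{-1}\bn^b\rangle+c\Sigma^2+a\Sigma\Big),
\]
with $c,a$ continuous in $t$. Its quadratic part is negative definite, because that of \eqref{joint} is. Place the $\bn^b$ on the $M$ blocks of height $l$ of $G_{l+\log_pM}$. The quadratic part is then a hierarchical form with $r+2$ weights, and Lemma \ref{integer} applies.
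\end{proof}

\subsection{Degenerate minima of lacunary cosine sums}

The amplitudes in Lemma \ref{cosines} all have the same sign, and the phases cannot be chosen. We show that these potentials nevertheless have global minima of every even order, with all lower Taylor coefficients adjustable.

\begin{definition}
Let $d\geq2$ be even. A \emph{frame of order $d$} at $x_0\in\R$ consists of functions $e_0,\dots,e_d\in\mathcal F_\Lambda$ such that
\[
e_j(x_0+x)=x^j+O(x^{d+1})\quad\text{as }x\to0,
\]
$e_d\in\mathcal F_\Lambda^+$, and $e_d(x)>0$ for $x\neq x_0$.
\end{definition}

\begin{lemma}\label{zoom}
Given a frame of order $d$ at $x_0$, there are a compact neighborhood $I$ of $x_0$ and frames $e^{x_1}_0,\dots,e^{x_1}_d\in\mathcal F_\Lambda$ at the points $x_1\in I$, continuous in $x_1$ and equal to the given frame at $x_0$. The functions $\hat e_j(y)=\omega^je_j^{x_1}(x_1+y/\omega)$ satisfy the following, uniformly in $x_1\in I$.

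\noindent(i) As $\omega\to\infty$, $\hat e_j(y)\to y^j$ locally uniformly, with all derivatives.

\noindent(ii) There are $c,C>0$ such that, for $|y|\geq1$, $\omega\geq1$ and $j<d$,
\[
\hat e_d(y)\geq cy^2,\qquad|\hat e_j(y)|\leq\frac{C\,\hat e_d(y)}{\min(|y|,\omega)}.
\]
\end{lemma}

\begin{proof}
The matrix of Taylor coefficients of orders $0,\dots,d$ of $e_0,\dots,e_d$ at $x_1$ is close to the identity. Applying its inverse defines the $e_j^{x_1}$, and $e_d^{x_1}$ stays in the open cone $\mathcal F_\Lambda^+$.

As $|x|\to\infty$, the ratio $e_d^{x_1}(x_1+x)/x^2$ tends to a positive limit, uniformly for $x_1$ near $x_0$. The ratio $e_d^{x_1}(x_1+x)/x^d$ is jointly continuous, and it is positive when $x_1=x_0$. Hence, for $I$ small enough,
\begin{align*}
e_d^{x_1}(x_1+x)&\geq c|x|^d,&|e_j^{x_1}(x_1+x)|&\leq C|x|^j&&\text{for }|x|\leq1,\\
e_d^{x_1}(x_1+x)&\geq cx^2,&|e_j^{x_1}(x_1+x)|&\leq Cx^2&&\text{for }|x|\geq1.
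\end{align*}
So these functions form frames. Substituting $x=y/\omega$ gives (ii), and Taylor's formula gives (i).
\end{proof}

\begin{lemma}\label{frames}
For every even $d\geq2$ there is a frame of order $d$ with $\#\Lambda=d-2$.
\end{lemma}

\begin{proof}
For $d=2$ take $1,x,x^2$. Suppose that a frame of order $d$ is given, and use the notation of Lemma \ref{zoom}. We add two frequencies. Choose $n\in\{1,2\}$ with $n\equiv d/2\bmod2$, and put $\eta_*=n\pi/p^2\in(0,\pi/2]$. For $(\eta,\delta)$ near $(\eta_*,0)$, let
\[
f(y)=-\cos\big(p^2(\eta+y)\big)-\delta\cos(\eta+y).
\]
For each large power $\omega$ of $p$, choose $x_1\in I$ with $\omega x_1\equiv\eta\bmod2\pi$. In the variable $x=x_1+y/\omega$ we then have $f=-\cos(p^2\omega x)-\delta\cos(\omega x)$.

For a smooth function $g$ with Taylor coefficients $g_j$ at $0$, put
\[
R_\omega g=g-\sum_{j=0}^dg_j\hat e_j,\qquad R_\infty g=g-\sum_{j=0}^dg_jy^j.
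\]
Both are $O(y^{d+1})$, and $R_\omega g\to R_\infty g$ locally uniformly with all derivatives.

At $(\eta,\delta)=(\eta_*,0)$, the function $f$ equals $f^*(y)=(-1)^{d/2+1}\cos(p^2y)$. Thus $f^*_d<0$, and
\[
(R_\infty f^*)^{(d)}(y)=p^{2d}\big(1-\cos(p^2y)\big).
\]
Integrating $d$ times shows that $R_\infty f^*(y)/y^{d+2}$ is continuous and strictly positive on $\R$. Since $f^*_d<0$ and $f$ is bounded, Lemma \ref{zoom}(ii) gives $Y\geq1$ such that
\begin{equation}\label{far}
R_\omega f(y)>0\quad\text{for }|y|\geq Y,
\end{equation}
for all large $\omega$ and all $(\eta,\delta)$ in a fixed neighborhood of $(\eta_*,0)$.

We determine $\delta$ by requiring that the coefficient of $y^{d+1}$ in $R_\omega f$ vanish. This is a linear equation for $\delta$. As $\omega\to\infty$, it has the form
\[
p^{2d+2}\sin(p^2\eta)+o(1)+\delta\big(\sin\eta+o(1)\big)=0.
\]
Its solution tends to $\delta(\eta)=-p^{2d+2}\sin(p^2\eta)/\sin\eta$, which vanishes and changes sign at $\eta_*$.

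If $g=O(y^{d+2})$, then $g(y)/y^{d+2}$ depends continuously, in the uniform norm on $[-Y,Y]$, on $g\in C^{d+2}[-Y,Y]$. We can therefore fix $\eta$ with $\delta(\eta)>0$ so close to $\eta_*$ that \eqref{far} applies near $(\eta,\delta(\eta))$, and that $R_\infty f(y)/y^{d+2}>0$ on $[-Y,Y]$ when $\delta=\delta(\eta)$. For large $\omega$, the solution $\delta$ is then positive and $R_\omega f(y)/y^{d+2}>0$ on $[-Y,Y]$.

Consequently, $U(x)=(R_\omega f)(\omega(x-x_1))$ has a zero of exact order $d+2$ at $x_1$ and is positive elsewhere. Furthermore
\[
U(x)=-\cos(p^2\omega x)-\delta\cos(\omega x)+\omega^d\big(|f_d|\,e_d^{x_1}(x)+O(1/\omega)\big),
\]
where the error is measured in the finite dimensional space $\mathcal F_\Lambda$. So $U\in\mathcal F^+_{\Lambda'}$ for large $\omega$, where $\Lambda'=\Lambda\sqcup\{\omega,p^2\omega\}$.

Since $\sin\eta\neq0$, the function $R_\omega(\cos(\eta+\cdot))$ gives, for large $\omega$, an element of $\mathcal F_{\Lambda'}$ with a zero of exact order $d+1$ at $x_1$. The $e_j^{x_1}$ have zeros of exact orders $0,\dots,d$. Triangular elimination now yields a frame of order $d+2$ whose last element is a positive multiple of $U$.
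\end{proof}

\subsection{The approximation theorem}

\begin{theorem}\label{density}
(i) Let $P_t$ be polynomials of even degree $d\geq4$, continuous in $t\in T$, with positive leading coefficients. Then the family $Z_t^{-1}e^{-P_t(y)}dy$ is attainable with $d-1$ weights.

\noindent(ii) Every continuous family $(\rho_t)_{t\in T}$ of probability measures on $\R$ is attainable. In particular, every probability measure on $\R$ is a weak limit of laws of rescaled magnetizations of Dyson models.
\end{theorem}

\begin{proof}
(i) Write $P_t(y)=\sum_jP_{t,j}y^j$. Take the frame at $x_0$ given by Lemma \ref{frames}, and put
\[
U_t=\sum_{j=0}^dP_{t,j}\omega^je_j=\omega^d\big(P_{t,d}e_d+O(1/\omega)\big).
\]
For large $\omega$ this lies in $\mathcal F_\Lambda^+$ for every $t$. By Lemma \ref{cosines}, the normalized measures $e^{-U_t}dx$ are attainable with $d-1$ weights. In the variable $y=\omega(x-x_0)$ we have $U_t=\sum_jP_{t,j}\hat e_j(y)$. By Lemma \ref{zoom}, this converges to $P_t$ locally uniformly, and it is at least $c'y^2$ when $|y|$ and $\omega$ are large, with $c'>0$. Both statements are uniform in $t$, so the normalized densities converge in $L^1$ uniformly in $t$.

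(ii) The family is compact, hence tight. Project it onto $[-R+1,R-1]$ with $R$ large, convolve with a narrow Gaussian, and condition on $[-R,R]$. These operations move $\rho_t$ by a uniformly small amount. They give densities $e^{-V_t(y)}$ on $[-R,R]$, with $V_t(y)$ jointly continuous. Using Bernstein polynomials, we may assume that the $V_t$ are polynomials of bounded degree with coefficients continuous in $t$. As the even integer $d$ tends to infinity,
\[
e^{-V_t(y)-(y/R)^d}\to e^{-V_t(y)}1_{[-R,R]}(y)
\]
in $L^1(\R)$, uniformly in $t$, by dominated convergence. Now apply (i).
\end{proof}

\section{\label{S5}The continuum limits of $p$-adic DBNs}

\subsection{Radial networks}

\begin{theorem}\label{correspondence}
For a probability measure $\PP$ on $\mathcal D'$, consider the following assertions.

\noindent(i) There are radial DBNs, with depths tending to infinity, whose renormalized visible and hidden fields converge jointly in law to $(\phi,\phi)$, where $\phi$ has law $\PP$.

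\noindent(ii) $\PP$ is a local SFT.

\noindent(iii) For every $k$, the measure $\pi_k\PP$ is a lattice theory.

Then (iii)$\Rightarrow$(ii)$\Rightarrow$(i). If $\PP$ has full support, the three assertions are equivalent.
\end{theorem}

\begin{proof}
Since $\pi_k\PP\to\PP$, (iii) implies (ii).

(ii)$\Rightarrow$(i). By Lemma \ref{lock} and a diagonal argument, it suffices to approximate each lattice theory \eqref{lattice} of level $k$ by laws of $\pi_k(\lambda'(\bv-m))$ under Dyson models of depth at least $k$. Restricting $\rho$ to a large interval changes \eqref{lattice} little in total variation, so we assume that $\rho$ has compact support. Choose $\tau$ such that $W'(\varphi,\varphi)=W(\varphi,\varphi)-\tau\sum\varphi_i^2\leq0$ for all $\varphi$. Then \eqref{lattice} is proportional to
\[
e^{W'(\varphi,\varphi)}\prod_i\rho'(d\varphi_i),
\]
where $\rho'$ is the probability measure proportional to $e^{\tau x^2}\rho$. The factor $e^{W'}$ is positive, bounded and continuous. So the normalized measure depends continuously on $\rho'$ in the weak topology.

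By Theorem \ref{density}, we may thus assume that $\rho'$ is the law of $\lambda\sum(v_i-m)$ under a Dyson model of some depth $l$. Put independent copies of this model on the $p^k$ blocks of height $l$ of $G_{k+l}$. Then $\varphi=\pi_k(\lambda p^l(\bv-m))$ has law $\prod_i\rho'(d\varphi_i)$. Multiplication by $e^{W'(\varphi,\varphi)}$ only changes the bias and the weights of heights $l,\dots,l+k$. The result is the required Dyson model.

(i)$\Rightarrow$(iii), assuming full support. Fix $k\geq1$ and put $N=p^k$; the case $k=0$ is trivial. Let $z_i=(x_i,y_i)$ be the averages of the two renormalized fields of the $n$th network over $i+p^k\Z_p$. The coupling of two neurons in different balls depends only on the distance between the balls, and the interaction inside a ball is the same for all balls. Summing over the configurations with given averages, we find that $(z_i)_{i\in G_k}$ has law
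\[
\nu_n=\exp\Big(\sum_{i\neq j}W^{(n)}_{ij}x_iy_j\Big)\prod_i\rho_n(dz_i).
\]
Here $W^{(n)}_{ij}$ depends only on $|i-j|_p$, and $\rho_n$ is a finite measure on $\R^2$ which absorbs the normalization. By hypothesis, $\nu_n$ converges to the image $\nu$ of $\pi_k\PP$ under the diagonal embedding.

We claim that $M_n=\max_{i\neq j}|W_{ij}^{(n)}|$ is bounded. Let $\delta=1/(12N^2)$, and let $U_e=(e-\delta,e+\delta)^2$ for $e=0,1$. For $\sigma\in\{0,1\}^{G_k}$, put $H_n(\sigma)=\log\nu_n(\prod_iU_{\sigma_i})$. By full support and the portmanteau theorem, $-C\leq H_n(\sigma)\leq0$ for large $n$. On the other hand,
\[
\Big|H_n(\sigma)-\sum_{i\neq j}W_{ij}^{(n)}\sigma_i\sigma_j-\sum_i\log\rho_n(U_{\sigma_i})\Big|\leq3\delta N^2M_n=\frac{M_n}4.
\]
Take the mixed second difference in $\sigma_i$ and $\sigma_j$. The terms containing $\rho_n$ cancel, and we obtain $2|W_{ij}^{(n)}|\leq2C+M_n$. Hence $M_n\leq2C$.

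Along a subsequence, $W^{(n)}\to W$. Then $\rho_n^{\otimes N}$ converges vaguely to the nonzero Radon measure $\nu'=\exp(-\sum_{i\neq j}W_{ij}x_iy_j)\,\nu$. Choose $f\geq0$ in $C_c(\R^2)$ with $\nu'(f^{\otimes N})>0$. Then $\rho_n(f)$ has a positive limit, and
\[
\rho_n(g)=\rho_n^{\otimes N}\big(g\otimes f^{\otimes(N-1)}\big)\big/\rho_n(f)^{N-1}
\]
converges for every $g\in C_c(\R^2)$. Thus $\rho_n$ has a vague limit $\rho$, and $\nu'=\rho^{\otimes N}$. The measure $\rho$ is supported on the diagonal of $\R^2$. This shows that $\pi_k\PP$ has the form \eqref{lattice}.
\end{proof}

\begin{remark}
The proofs of Theorems \ref{density} and \ref{correspondence} use only that the tree has a constant branching number, at least two. They therefore apply to balls in $\mathbb Q_p^N$. Letting the ball grow in the diagonal argument, we see that infinite volume limits of lattice theories are also limits of radial DBNs. An example is the non-Gaussian self-similar field on $\mathbb Q_p^3$ constructed in \cite{ACG}.
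\end{remark}

\subsection{Convolutional networks}

For general convolution kernels, symmetry is the only restriction. The proof uses sets without short additive relations, a familiar way of embedding graphs in Cayley graphs, see \cite{BS}.

\begin{theorem}\label{convolutional}
A probability measure $\PP$ on $\mathcal D'$ is a weak limit of laws of renormalized visible fields of networks \eqref{energy} if and only if it is invariant under the translations of $\Z_p$.
\end{theorem}

\begin{proof}
These laws are translation invariant, and so are their limits. Conversely, let $\PP$ be invariant and fix $k$. Up to a scaling and a constant shift, $\pi_k\PP$ can be approximated by the law of a uniformly random translate of $\bn^r$. Here $r$ is drawn from a finite set with probabilities $q_r>0$, and the $\bn^r\in\Z^{G_k}$ have entries at least $3$. It suffices to approximate this law by that of the numbers of active visible neurons in the classes modulo $p^k$.

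Let $N_r=\sum_in_i^r$. Choose pairwise disjoint sets $S_r,T_r$ of positive integers such that $S_r$ and $-T_r$ both have $n^r_i$ elements in the class $i$ modulo $p^k$. Choose each integer more than eight times as large as the previous one. For large $l$, these integers satisfy no nontrivial linear relation modulo $p^l$ with integer coefficients whose absolute values add up to at most $8$. For large $K$, set $a=b=-K$ and
\[
w_{s-t}=\frac{(2N_r+1)K+\log q_r}{N_r^2}\quad\text{for }s\in S_r,\ t\in T_r.
\]
Set $w=-K^2$ outside $\Delta=\bigcup_r(S_r-T_r)$.

Let $A,B$ be the supports of $\bv,\bh$. If $A-B\not\subset\Delta$, then $-E_l\leq-K^2+O(K)$. If $A$ or $B$ has at most one element, then $-E_l\leq0$, because $w\leq K$.

In the remaining case, write $x-y=s(x,y)-t(x,y)$ for $x\in A$ and $y\in B$; the representation is unique. Let $x\neq x'$ and $y\neq y'$. The identity $(x-y)+(x'-y')=(x-y')+(x'-y)$ forces each of $s,t$ to depend on only one variable on $\{x,x'\}\times\{y,y'\}$. These variables are different, since $s-t$ depends on both.

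If $s$ depends on $x$, then $x-x'$ is a difference of two elements of $\bigcup S_r$, and $y-y'$ is a difference of two elements of $\bigcup T_r$. Otherwise the roles are reversed. No nonzero element is a difference of both kinds. So the alternative is determined by $(x,x')$ alone, and also by $(y,y')$ alone, and it is the same for all choices. It follows that, for a unique $r$ and $u\in G_l$,
\[
A\subset u+S_r,\ B\subset u+T_r\qquad\text{or}\qquad A\subset u-T_r,\ B\subset u-S_r.
\]
In both cases,
\[
-E_l=K\Big(\frac{2N_r+1}{N_r^2}\,\#A\,\#B-\#A-\#B\Big)+\frac{\#A\,\#B}{N_r^2}\log q_r.
\]
The expression in parentheses is affine in each of $\#A,\#B\in[0,N_r]$, with corner values $0,-N_r,-N_r,1$. It attains its maximum $1$ only when both inclusions are equalities. For each $r$ there are $2p^l$ such configurations, each with Boltzmann factor $q_re^K$. As $K\to\infty$ they carry all the mass, and their visible counts are the translates of $\bn^r$, equally often.
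\end{proof}

\section{\label{S6}Renormalization group fixed points from a single infinite network}

Let $1<\alpha<2$, $\gamma=p^{-\alpha/2}$ and $\kappa=(p^{\alpha-1}-1)^{-1}$. Thus
\[
p\gamma^2=\kappa/(1+\kappa)<1.
\]
Write $\gamma_*\mu$ for the image of a measure $\mu$ under multiplication by $\gamma$. A probability measure $\mu_*$ on $\R$ is a \emph{fixed point of Dyson's renormalization group} if, for some constant $z>0$,
\begin{equation}\label{RG}
\mu_*=\mathcal R\mu_*,\qquad\mathcal R\mu=z\,e^{x^2}\gamma_*(\mu^{*p}).
\end{equation}
The Gaussian law with density proportional to $e^{-\kappa x^2}$ is a fixed point. For non-Gaussian ones, see \cite{BlS}, \cite{CE}. We consider those which decay faster than this Gaussian.

\begin{theorem}\label{fixed}
Let $\mu_*$ be an absolutely continuous fixed point such that $\int e^{\kappa x^2}d\mu_*<\infty$. Then there are $a,m\in\R$, $\beta>0$ and a real sequence $(c_s)_{s\geq0}$, with $c_s=\beta p^{-\alpha s}$ for all large $s$, having the following property. Let $W_l$ be the hierarchical form with weights $c_0,\dots,c_l$. Under the radial DBNs with energy functionals
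\[
-W_l(\bv-m\one,\bh-m\one)-a\sum_{i\in G_l}(v_i+h_i),
\]
the pair
\[
(X_l,Y_l)=\sqrt\beta\,p^{-\alpha l/2}\Big(\sum_{i\in G_l}(v_i-m),\ \sum_{i\in G_l}(h_i-m)\Big)
\]
converges in law to $(X,X)$ as $l\to\infty$, where $X$ has law $\mu_*$. The analogous statement holds for Dyson models.
\end{theorem}

\begin{proof}
We use Theorem \ref{density} to reach the stable manifold of $\mu_*$. The last step is the Lyapunov--Perron method combined with Brouwer's theorem.

\emph{Step 1: linearization.} If $e^{\kappa x^2}\mu$ is a finite signed measure, put
\[
\Phi\mu(\varphi)=\int e^{2\kappa\varphi x-\kappa\varphi^2}\mu(dx)=\int e^{-\kappa(\varphi-x)^2}e^{\kappa x^2}\mu(dx).
\]
This function belongs to $C_0(\R)$, which we give the supremum norm. Insert
\[
e^{x^2+2\kappa\varphi x}=\frac\kappa{\sqrt\pi}\int e^{2\kappa ux-\kappa^2(u-\varphi)^2}du
\]
into $\Phi\mathcal R\mu$, and use the identity
\[
\kappa\varphi^2+\kappa^2(u-\varphi)^2-\kappa p\gamma^2u^2=\kappa(1+\kappa)(\varphi-p\gamma^2u)^2.
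\]
For positive $\mu$ this gives $\Phi\mathcal R\mu=\mathcal T\Phi\mu$, where, for a constant $z'>0$,
\[
\mathcal TF(\varphi)=z'\int e^{-\kappa(1+\kappa)(\varphi-p\gamma y)^2}F(y)^p\,dy.
\]
The map $\mathcal T$ is a continuous polynomial map of $C_0(\R)$, with fixed point $F_*=\Phi\mu_*$. Let $\mathcal L$ be its derivative at $F_*$. The image of the unit ball under $\mathcal L$ is equicontinuous. It is also dominated by one function in $C_0(\R)$, since $F_*^{p-1}\in C_0(\R)$. By the Arzel\`a--Ascoli theorem, $\mathcal L$ is compact.

Choose $\vartheta\in(p\gamma^2,1)$ such that $\mathcal L$ has no spectrum of modulus $\vartheta$. Let $\Pi_s,\Pi_u$ be the spectral projections for the inside and the outside of this circle. The range $\mathcal X_u$ of $\Pi_u$ is finite dimensional, $\mathcal L$ is invertible on it, and
\begin{equation}\label{gap}
\sum_{k\geq0}\vartheta^{-k}\|\mathcal L^k\Pi_s\|+\sum_{k\geq0}\vartheta^k\|\mathcal L^{-k}\Pi_u\|<\infty.
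\end{equation}

\emph{Step 2: a transversal family.} The functions $\Phi(g\mu_*)$, with $g$ bounded and Borel, are dense in $C_0(\R)$. Indeed, suppose that a finite signed measure annihilates them. Its convolution with $e^{-\kappa x^2}$ then vanishes $\mu_*$-almost everywhere, hence on a set of positive Lebesgue measure. The convolution is analytic, so it vanishes identically, and the measure is zero.

We can therefore choose bounded functions $g_t$, linear in $t\in\mathcal X_u$, with $\Pi_u\Phi(g_t\mu_*)=t$. Let $T\subset\mathcal X_u$ be the closed ball of a small radius $r$, so that $|g_t|\leq\frac12$ on $T$. Below, the constants $C$ do not depend on $r$.

\emph{Step 3: the first layers.} Apply Theorem \ref{density} to the normalizations of the finite measures $e^{\kappa x^2}(1+g_t)\mu_*$, $t\in T$. This gives Dyson models of a common depth $l_0$, and functions $\lambda,m$. Restore the total masses and multiply by $e^{-\kappa x^2}$. The latter operation only changes the top weight and the bias. We obtain measures $\mu_t$ which are continuous positive multiples of laws of $\lambda\sum(v_i-m)$ under Dyson models. The functions $x\mapsto e^{-\kappa(\varphi-x)^2}$ are uniformly bounded and uniformly Lipschitz. So $\Phi\mu_t$ can be made as close as we wish to $F_*+\Phi(g_t\mu_*)$, uniformly in $t$.

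Now pass to DBNs by Lemma \ref{lock}, with $K$ large and independent of $t$. Their energies have the form in the statement, up to a constant. Define $\beta$ by $\sqrt\beta p^{-\alpha l_0/2}=\lambda$, and put $c_s=\beta p^{-\alpha s}$ for $s>l_0$. Let $S=(X_l+Y_l)/2$ and $D=(X_l-Y_l)/2$. Let $\nu_0$ be the law of $(S,D)$ at depth $l_0$, multiplied by the mass of $\mu_t$. Each new layer contributes the factor $e^{X_lY_l}=e^{S^2-D^2}$. Hence the law of $(S,D)$ at depth $l_0+k$ is proportional to $\nu_k$, where
\[
\nu_{k+1}=z\,e^{S^2-D^2}\gamma_*(\nu_k^{*p}).
\]
All the $\nu_k$ are symmetric in $D$. Let $F_k$ be the image under $\Phi$ of the $S$-marginal of $\nu_k$, and put $f_k=F_k-F_*$. Each $f_k$ is continuous in $t$. For a close enough approximation and large $K$, we have, for all $t\in T$,
\begin{equation}\label{start}
\|f_0-\Phi(g_t\mu_*)\|\leq r^2.
\end{equation}

\emph{Step 4: the difference of the two fields.} We claim that, for $K$ large,
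\begin{equation}\label{difference}
\int D^2e^{\xi S}d\nu_k\leq\epsilon_k\int e^{\xi S}d\nu_k\quad\text{for all }\xi\in\R,\qquad\epsilon_k=r^2(p\gamma^2)^k.
\end{equation}
For $k=0$, note that $e^{\xi S}$ is at most the sum of its values at the configurations $\bv=\bh=0$ and $\bv=\bh=\one$. As $K\to\infty$, the probabilities of these configurations stay bounded below, while the probability of $D\neq0$ tends to zero. This gives \eqref{difference} uniformly in $\xi$ and $t$.

Assume \eqref{difference} for $k$. By symmetry the cross terms vanish, so $\gamma_*(\nu_k^{*p})$ satisfies the same inequality with $\epsilon_{k+1}$. So does $ze^{S^2}\gamma_*(\nu_k^{*p})$, because $e^{S^2}$ is a positive mixture of exponentials. Reweighting any probability measure by $e^{-D^2}$ cannot increase the mean of $D^2$. This proves the claim.

Since $1-D^2\leq e^{-D^2}\leq1$, the same argument gives
\[
(1-\epsilon_{k+1})\mathcal TF_k\leq F_{k+1}\leq\mathcal TF_k.
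\]
Thus $n_k=f_{k+1}-\mathcal Lf_k$ satisfies
\begin{equation}\label{remainder}
\|n_k\|\leq C\big(\|f_k\|^2+r^2\vartheta^k\big)\quad\text{whenever }\|f_k\|\leq1.
\end{equation}

\emph{Step 5: the choice of $t$.} Let $\tilde n_k$ be the radial retraction of $n_k$ onto the ball of radius $r^{3/2}\vartheta^k$. The map
\[
t\mapsto t-\Pi_uf_0(t)-\sum_{j\geq0}\mathcal L^{-j-1}\Pi_u\tilde n_j(t)
\]
is continuous. By \eqref{gap} and \eqref{start}, its values have norm at most $Cr^{3/2}$. For small $r$ it maps $T$ into itself, so it has a fixed point $t$.

For this $t$, the solution of $\tilde f_{k+1}=\mathcal L\tilde f_k+\tilde n_k$ with $\tilde f_0=f_0$ is
\[
\tilde f_k=\mathcal L^k\Pi_sf_0+\sum_{j<k}\mathcal L^{k-1-j}\Pi_s\tilde n_j-\sum_{j\geq k}\mathcal L^{k-1-j}\Pi_u\tilde n_j.
\]
Hence $\|\tilde f_k\|\leq Cr\vartheta^k$. If $f_k=\tilde f_k$, then \eqref{remainder} gives $\|n_k\|\leq Cr^2\vartheta^k\leq r^{3/2}\vartheta^k$. So $\tilde n_k=n_k$ and $f_{k+1}=\tilde f_{k+1}$. By induction, $F_k\to F_*$.

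It follows that the masses $F_k(0)$ tend to $1$ and that the Laplace transform of $S$ converges to that of $\mu_*$. By \eqref{difference}, $D\to0$ in $L^2$. This proves the theorem for DBNs. For Dyson models, omit Lemma \ref{lock}, so that $D=0$ throughout.
\end{proof}

\section{Discussion}

\subsection{A dictionary between networks and field theories}

Table \ref{dictionary} summarizes the results. It supplies the passage to the limit which was left open in \cite[Table 1]{Z1}.

\begin{table}[ht]
\centering
\begin{tabular}{|p{0.42\textwidth}|p{0.48\textwidth}|}\hline
Binary networks & Limits\\\hline
Discretizations of one integrable energy functional & White noise (Proposition \ref{trivial})\\\hline
Radial, with renormalized parameters & All local SFTs; no other common limit of the two fields has full support (Theorem \ref{correspondence})\\\hline
Convolutional, with renormalized parameters & Exactly the translation invariant random fields (Theorem \ref{convolutional})\\\hline
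Radial, with one sequence of weights & Every fixed point with a rapidly decaying density (Theorem \ref{fixed})\\\hline
\end{tabular}
\medskip
\caption{Continuum limits of $p$-adic DBNs.}\label{dictionary}
\end{table}

\subsection{Open problems}

Our theorems concern representation. They give no training algorithm, and we have not estimated the depth needed for a given accuracy. Two further questions remain. First, the bias selects the point $x_0$ in Lemma \ref{frames}, so the construction breaks the spin-flip symmetry even when the target is symmetric.

\begin{problem}
Determine the symmetric laws which are attainable by Dyson models invariant under $\bv\mapsto\one-\bv$.
\end{problem}

Second, Theorem \ref{correspondence} concerns theories with one scalar field.

\begin{problem}
Classify the limits of radial DBNs in which the visible and hidden fields remain distinct.
\end{problem}

\section{Conclusions}

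After renormalization, binary $p$-adic DBNs with one weight per layer give all local scalar $p$-adic SFTs. Among common limits of the two fields with full support, they give nothing else. The potential does not have to be built into the neurons: a polynomial of degree $d$ is generated by $d-1$ hierarchical couplings and a uniform field. Likewise, a finite number of layers and the bias suffice to steer a hierarchical network to any fixed point with a rapidly decaying density, while all the remaining weights follow a power law.

\end{document}
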